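\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The Nonlocal Rank of Derivative-Informed Fourier Neural Operators: Sharp Lower Bounds and a Trace-Class Threshold}
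\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fourier neural operators (FNOs) can approximate an operator together with its derivative in weighted Sobolev norms. We determine how the attainable loss depends on the nonlocal rank $r$ of the FNO, which is the total rank of its spectral convolutions, for Gaussian Mat\'ern inputs. Suppose that the singular values of the target's Jacobian are bounded at every input by a square-summable sequence $\kappa_j$. We prove that the worst-case loss tends to zero with $r$ if and only if $\sum_j\kappa_j<\infty$. For $\kappa_j=j^{-\alpha}$ with $\alpha>1$, it is asymptotic to $(\frac{\alpha}{\alpha-1})^{2\alpha}\sum_{j>r}\kappa_j^2$. When the sum diverges, the loss of a single operator can decay arbitrarily slowly. The lower bounds hold for all depths, widths, frequency cutoffs and weights, and the matching upper bounds use five layers and only the zero Fourier mode. When multiplication operators are not Hilbert--Schmidt, we also identify the optimal loss of each individual operator with the value of a convex problem, up to an additive shift of nine in the rank. For a log-normal diffusion problem, it follows that fitting the outputs at bounded nonlocal rank forces the derivative loss to diverge.

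\medskip
\noindent\textit{Keywords:} operator learning, derivative-informed learning, lower bounds, nonlinear dimension reduction, laminates
\end{abstract}

\section{Introduction}

Let $\cG:\cX\to\cY$ be a nonlinear operator between function spaces, such as the map from the coefficient of a partial differential equation (PDE) to its solution, and let $\mu$ be a distribution of inputs. A surrogate $\cN$ intended for optimization or inversion has to reproduce the sensitivities of $\cG$ as well as its outputs. \textit{Derivative-informed operator learning} \cite{dino} therefore uses the loss
\begin{equation}\label{eq:loss}
\|\cG-\cN\|_{\cW}^2=\E_{a\sim\mu}\|\cG(a)-\cN(a)\|_{\cY}^2+\E_{a\sim\mu}\|D\cG(a)-D\cN(a)\|_{\HS(\cX_\delta,\cY)}^2,
\end{equation}
where $\cX_\delta\subset\cX$ is a space of smoother directions and $\HS$ denotes the Hilbert--Schmidt norm. We call the two terms the \textit{output loss} and the \textit{derivative loss}.

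Yao, Luo, Cao, Kovachki, O'Leary-Roseberry and Ghattas \cite{difno}, extending \cite{klm}, proved that \textit{Fourier neural operators} (FNOs) \cite{fno} can make \eqref{eq:loss} arbitrarily small. They also observed that the Jacobian of an FNO is a multiplication operator plus an operator of finite rank \cite[Section 3.3]{difno}. That rank is at most the sum of the ranks of the spectral convolutions, which we call the \textit{nonlocal rank}. It counts the real numbers through which the input at one point can influence the output at another. It is at most the product of the depth, the width and the number of modes. In the construction of \cite{difno} it tends to infinity at an unspecified rate. We ask what loss can be reached with nonlocal rank $r$.

There are two natural guesses. The first is the Eckart--Young tail $\E\sum_{j>r}\lambda_j(D\cG(a))^2$, where $\lambda_j$ are the singular values. It overlooks that the truncated Jacobians at different inputs must be the derivatives of one operator. The second is the error of reduced-basis surrogates, which Luo et al.\ \cite{luo} bound by the trailing eigenvalues of $\E[D\cG^*D\cG]$ and $\E[D\cG\,D\cG^*]$. It overlooks that an FNO encodes and decodes nonlinearly. We show that each guess can be wrong by an arbitrarily large factor. The right quantity depends on the sum of the trailing singular values of $D\cG(a)$, rather than on the sum of their squares.

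Recent work on the approximation of derivatives has widened the scope of universality. De Feo \cite{defeo} shows that encoder--decoder architectures are not universal in operator norms but are universal in weaker norms, and Schmocker and Teichmann \cite{st} treat weighted spaces on manifolds. These results are qualitative. The quantitative FNO bounds of \cite{klm,lmhm,ls,csw} concern outputs only. Lanthaler, Li and Stuart \cite{lls} show that the zero Fourier mode suffices to approximate outputs, with no bound on the number of averaged channels. Nonlinear encoders fitted to gradients are studied in \cite{bmpz}, and Scarvelis and Solomon \cite{ss} obtain the trace norm of a Jacobian by relaxing over compositions whose inner dimension is unrestricted. To our knowledge, no earlier work gives matching bounds for \eqref{eq:loss} at a fixed nonlocal rank.

Our proofs borrow from several areas. The functional $V_r$ that governs the loss is the least variance of an unbiased rank-$r$ approximation of a matrix \cite{benzing}, and is closely tied to the spectral $k$-support norm \cite{afs,mps}. Laminates that lower the rank of a gradient appear in \cite{fmo}. Ours is built from the priority sampling scheme of Duffield, Lund and Thorup \cite{dlt}, whose near-optimality is a theorem of Szegedy \cite{szegedy}. Our encoder combines the projection onto a skeleton of Federer and Fleming \cite{ff} with additive staircase codes in the manner of Kolmogorov \cite{kolmogorov}.

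\subsection{Contributions}

We work with Gaussian Mat\'ern inputs and Cameron--Martin directions, the periodic version of the setup in \cite[Section 6.1]{difno}.

\begin{itemize}
\item[(C1)] \textit{Theorem \ref{thm:fit} and Corollary \ref{cor:convex}: The optimal loss for a given operator.} FNOs of nonlocal rank $r+9$ can fit the outputs of any $\cG$ arbitrarily well, with limiting derivative loss at most $\E V_r(D\cG)$. When multiplication operators are not Hilbert--Schmidt, FNOs of nonlocal rank $r$ cannot do better. The optimal value of \eqref{eq:loss} is then given by a convex problem, up to the same shift in $r$.

\item[(C2)] \textit{Theorem \ref{thm:minimax}: Sharp worst-case bounds and a trace-class threshold.} Pointwise bounds on the singular values of $D\cG$ give a convergence rate if and only if they are summable. For algebraic decay we find the rate and its exact constant. This result holds for every output norm $H^{s'}$, including $L^2$.

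\item[(C3)] \textit{Proposition \ref{prop:pde}: A conflict between output and derivative accuracy for an elliptic PDE.} For log-normal diffusion in two dimensions with outputs in $H^1$, nonlocal rank ten suffices to drive the output loss to zero. Along any sequence of bounded nonlocal rank that does so, the derivative loss tends to infinity.
\end{itemize}

\subsection{Outline of the Paper}

Section \ref{sec:setting} fixes the setting and defines the nonlocal rank and $V_r$. Section \ref{sec:given} treats individual operators, and Section \ref{sec:worst} treats the worst case. The main theorems are followed by sketches of their proofs. Complete proofs are in the appendices.

\section{Derivative-Informed Learning at Fixed Nonlocal Rank}\label{sec:setting}

\subsection{Mathematical Setting and Notation}

\paragraph{Input and Output Spaces}
Fix $d\ge1$, $\tau>d/2$, $0\le s<\tau-d/2$ and $s'\ge0$. On $\T^d=(\R/2\pi\Z)^d$ we use the real scalar spaces
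\[
\cX=H^s(\T^d),\qquad \cX_\delta=H^{\tau}(\T^d)\quad(\delta=\tau-s),\qquad \cY=H^{s'}(\T^d),
\]
with $\langle u,v\rangle_{H^t}=\langle (I-\Delta)^tu,v\rangle_{L^2}$. The measure $\mu$ is the centered Gaussian with covariance $(I-\Delta)^{-\tau}$ in $L^2$. Its Cameron--Martin space is $\cX_\delta$, and its samples are almost surely continuous and in $\cX$. For $A\in\HS(\cX_\delta,\cY)$, we write $\|A\|$ for the Hilbert--Schmidt norm and $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for the singular values. Euclidean and Frobenius norms are written $|\cdot|$.

\paragraph{The Weighted Sobolev Space}
For $e\in\cX_\delta$, let $\hat e$ be the Gaussian random variable that extends $\langle e,\cdot\rangle_{\cX_\delta}$. It is a continuous functional on $\cX$ if $e$ is smooth. A \textit{cylindrical} operator has the form $F(\hat e_1,\dots,\hat e_n)$, where $F$ is smooth, has bounded derivatives, and takes values in a finite-dimensional subspace of $\cY$. Let $\cW$ be the completion of the cylindrical operators in the norm \eqref{eq:loss}, which is the $W^{1,2}_{\mu,\delta}$ norm of \cite{difno}. We use three standard facts \cite[Chapter 5]{bogachev}.
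\begin{enumerate}[(F1)]
\item $\cW$ is a Hilbert space embedded in $L^2_\mu(\cX;\cY)$. Hence a bounded sequence in $\cW$ that converges in $L^2_\mu$ converges weakly in $\cW$.
\item For $\cG\in\cW$ and $h\in\cX_\delta$, the difference quotients of $\cG$ in the direction $h$ converge in measure to $D\cG(\cdot)h$.
\item An operator that is continuously differentiable on $\cX$, or on $C(\T^d)$, and has finite norm belongs to $\cW$.
\end{enumerate}

\subsection{Fourier Neural Operators and Their Nonlocal Rank}

Fix a smooth, globally Lipschitz, non-polynomial activation function $\sigma$. An FNO is a map
\[
\cN=\mathcal Q\circ\mathcal L_{d_L}\circ\cdots\circ\mathcal L_1\circ\mathcal R,\qquad
\mathcal L_\ell(v)=\sigma(W_\ell v+b_\ell+\cK_\ell v).
\]
Here $\mathcal R$, $W_\ell$ and $\mathcal Q$ are constant matrices acting pointwise, and $b_\ell\in L^2(\T^d;\R^{d_v})$. The operator $\cK_\ell$ is a real Fourier multiplier whose symbol $P_\ell(k)\in\mathbb C^{d_v\times d_v}$ vanishes for $|k|_\infty>N$.

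\begin{definition}[Nonlocal Rank]
The nonlocal rank of $\cN$ is
\[
\sum_{\ell}\rank\cK_\ell=\sum_{\ell}\sum_k\rank P_\ell(k)\le d_L\,d_v\,(2N+1)^d .
\]
Let $\mathfrak N_r$ be the set of FNOs in $\cW$ with nonlocal rank at most $r$, with no other restriction on $d_L$, $d_v$, $N$ or the weights. The optimal loss and the optimal derivative loss of $\cG\in\cW$ are
\[
\mathscr L_r(\cG)=\inf_{\cN\in\mathfrak N_r}\|\cG-\cN\|_\cW^2,\qquad
\mathscr D_r(\cG)=\inf_{\cN\in\mathfrak N_r}\E\|D\cG-D\cN\|^2 .
\]
\end{definition}

The members of $\mathfrak N_r$ need not be Fr\'echet differentiable. The first part of the next lemma is the observation of \cite[Section 3.3]{difno}, with the rank made explicit.

\begin{lemma}[Structure of the Jacobian]\label{lem:structure}
Let $\cN\in\mathfrak N_r$. For $\mu$-almost every $a$, we have $D\cN(a)h=mh+Kh$ for all $h\in\cX_\delta$, where $m\in L^\infty(\T^d)$ and $K$ is a bounded operator on $L^2(\T^d)$ of rank at most $r$, both depending on $a$. If $\tau-s'\le d/2$, then $m=0$.
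\end{lemma}

\subsection{The Cost of Unbiased Rank Reduction}

For a nonnegative sequence $\xi\in\ell^2$ and an integer $r\ge1$, define
\begin{equation}\label{eq:V}
V_r(\xi)=\inf\Big\{\sum_{j:\,\xi_j>0}\xi_j^2\Big(\frac1{\theta_j}-1\Big):\ 0\le\theta_j\le1,\ \sum_j\theta_j\le r\Big\}.
\end{equation}
The sum is the variance incurred by replacing $\xi_j$ by $\xi_j/\theta_j$ with probability $\theta_j$, and by zero otherwise. Let $|z|_{[r]}^2$ be the sum of the $r$ largest numbers $z_j^2$. For an operator or a matrix, set $V_r(A)=V_r(\lambda(A))$ and $\|A\|_{[r]}=|\lambda(A)|_{[r]}$. The following properties are essentially known \cite{afs,mps}. We prove them, together with Lemma \ref{lem:structure}, in Appendix \ref{app:prelim}.

\begin{lemma}[Properties of $V_r$]\label{lem:V}
Let $\xi\in\ell^2$ be nonnegative and nonincreasing.
\begin{enumerate}[(i)]
\item $V_r(\xi)=0$ if $\xi_{r+1}=0$, and $V_r(\xi)=\infty$ if $\sum_j\xi_j=\infty$. Otherwise,
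\begin{equation}\label{eq:threshold}
V_r(\xi)=\sum_j\xi_j(t-\xi_j)_+,\qquad\text{where $t>0$ solves }\ \sum_j\min\{1,\xi_j/t\}=r.
\end{equation}
\item For sequences and for Hilbert--Schmidt operators, respectively,
\begin{equation}\label{eq:dual}
\begin{aligned}
|\xi|^2+V_r(\xi)&=\sup_{z\in\ell^2}\big\{2\langle\xi,z\rangle-|z|_{[r]}^2\big\},\\
\|A\|^2+V_r(A)&=\sup_{\Sigma\in\HS}\big\{2\langle A,\Sigma\rangle-\|\Sigma\|_{[r]}^2\big\}.
\end{aligned}
\end{equation}
If $\xi\in(0,\infty)^n$ with $n>r$, the first supremum is attained at $z_j=\max\{\xi_j,t\}$, $j\le n$.
\item $V_r$ is nondecreasing in each entry, $V_{r+k}(\xi)\le V_r((\xi_j)_{j>k})$, and
\begin{equation}\label{eq:Vbounds}
\sum_{j>r}\xi_j^2\le V_r(\xi)\le\min_{0\le k<r}\frac{1}{r-k}\Big(\sum_{j>k}\xi_j\Big)^2 .
\end{equation}
\item If $\xi_j\sim cj^{-\alpha}$ with $c>0$ and $\alpha>1$, then $V_r(\xi)\sim\big(\frac{\alpha}{\alpha-1}\big)^{2\alpha}\,\frac{c^2r^{1-2\alpha}}{2\alpha-1}$ as $r\to\infty$.
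\end{enumerate}
\end{lemma}

By \eqref{eq:dual}, the function $A\mapsto\|A\|^2+V_r(A)$ is convex and lower semicontinuous. On matrices of a fixed size it is finite, and hence continuous.

\section{The Optimal Loss for a Given Operator}\label{sec:given}

In this section we find the least derivative loss that is compatible with fitting the outputs. We then deduce a formula for the optimal total loss and apply the results to elliptic PDEs.

\subsection{Main Result}

\begin{theorem}[Derivative Loss with Fitted Outputs]\label{thm:fit}
Let $\cG\in\cW$ and $r\ge1$.
\begin{enumerate}[(i)]
\item There are FNOs $\cN_k\in\mathfrak N_{r+9}\cap C^1(\cX;\cY)$, with five layers and cutoff frequency $N=0$, such that $\cN_k\to\cG$ in $L^2_\mu$ and
\[
\limsup_{k\to\infty}\E\|D\cG-D\cN_k\|^2\le\E V_r(D\cG).
\]
\item If $\tau-s'\le d/2$, then every sequence $\cN_k\in\mathfrak N_r$ with $\cN_k\to\cG$ in $L^2_\mu$ satisfies
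\[
\liminf_{k\to\infty}\E\|D\cG-D\cN_k\|^2\ge\E V_r(D\cG).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[A Sketch of the Proof]
If the outputs converge and the derivative loss stays bounded, then $D\cN_k$ converges weakly to $D\cG$. Locally, $D\cN_k$ is thus an unbiased rank-$r$ approximation of $D\cG$, and (ii) follows from convexity.

For (i), we first reduce to a function $F$ of finitely many point values $y_j=a(x_j)$. We add small, rapid oscillations that bring $DF$ close to rank $r+1$. Each oscillation changes one singular value at a time. Priority sampling can be carried out by such steps, and it costs at most $V_r(DF)$ (Lemma \ref{lem:laminate}).

Next, eight spatial averages locate a point near $y$ on the two-dimensional skeleton of a fine grid. Another $r+1$ averages evaluate the linear functionals that matter near this point, and a first-order Taylor expansion gives the output (Lemmas \ref{lem:additive} and \ref{lem:realize}). The complete proof is in Appendices \ref{app:laminate} and \ref{app:construction}.
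\end{proof}

For the total loss, consider the problem
\[
\mathscr C_r(\cG)=\inf_{\cH\in\cW}\Big\{\|\cG-\cH\|_\cW^2+\E V_r(D\cH)\Big\}.
\]
Its objective is convex in $\cH$, as one sees by expanding the square and using \eqref{eq:dual}.

\begin{corollary}[Convex Formula for the Optimal Loss]\label{cor:convex}
For all $\cG\in\cW$ and $r\ge1$, we have $\mathscr L_{r+9}(\cG)\le\mathscr C_r(\cG)\le\E V_r(D\cG)$. If $\tau-s'\le d/2$, then
\[
\mathscr L_{r+9}(\cG)\le\mathscr C_r(\cG)\le\mathscr L_r(\cG).
\]
\end{corollary}

\begin{proof}
Let $\E V_r(D\cH)<\infty$, and let $\cN_k$ be the sequence given by Theorem \ref{thm:fit}(i) for $\cH$. By (F1) it converges weakly to $\cH$, so
\[
\|\cG-\cN_k\|_\cW^2=\|\cG-\cH\|_\cW^2+\|\cH-\cN_k\|_\cW^2+o(1).
\]
This gives $\mathscr L_{r+9}\le\mathscr C_r$. The choice $\cH=\cG$ gives $\mathscr C_r\le\E V_r(D\cG)$. If $\tau-s'\le d/2$, then $V_r(D\cN)=0$ for every $\cN\in\mathfrak N_r$ by Lemma \ref{lem:structure}, and the choice $\cH=\cN$ gives $\mathscr C_r\le\mathscr L_r$.
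\end{proof}

\subsection{Remarks on the Main Result}

\paragraph{On the Output Loss}
With $r=1$, Theorem \ref{thm:fit}(i) shows that nonlocal rank ten suffices to make the output loss arbitrarily small. The need for a growing rank therefore comes entirely from the derivative loss.

\paragraph{On the Condition $\tau-s'\le d/2$}
This condition says that no nonzero multiplication operator is Hilbert--Schmidt from $\cX_\delta$ to $\cY$. It cannot be weakened in Theorem \ref{thm:fit}(ii). If $\tau-s'>d/2$, then $\cG(a)=a$ belongs to $\cW$ and $V_r(D\cG)>0$. Yet $\cG$ is an FNO of nonlocal rank zero for the GELU activation, which satisfies $\sigma(t)-\sigma(-t)=t$. The results of Section \ref{sec:worst} do not need the condition.

\subsection{Application to Elliptic PDEs}

Take $d=2$ and $\tau=2$, the values used in the experiments of \cite{difno}, and measure outputs in $\cY=H^1(\T^2)$. Then $\tau-s'=d/2$, so both parts of Theorem \ref{thm:fit} apply.

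The linear solution operator $\cG=(I-\Delta)^{-1}$ has singular values $(1+|k|^2)^{-3/2}$, $k\in\Z^2$, so $\lambda_j\sim(\pi/j)^{3/2}$. By Lemma \ref{lem:V}(iv), the least derivative loss with fitted outputs at nonlocal rank $r$ is asymptotic to $27\pi^3/(2r^2)$. This is $27$ times the Eckart--Young tail. When the input is the coefficient of the PDE, the corresponding loss is infinite.

\begin{proposition}[Log-Normal Diffusion]\label{prop:pde}
In this setting, let $f\in L^2(\T^2)$ be nonconstant, and let $\cG(a)=u$ solve $-\nabla\cdot(e^a\nabla u)+u=f$. Then $\cG\in\cW$, and $\cG$ is a limit in $L^2_\mu$ of FNOs in $\mathfrak N_{10}$. For every $r$, every sequence $\cN_k\in\mathfrak N_r$ with $\cN_k\to\cG$ in $L^2_\mu$ satisfies $\E\|D\cG-D\cN_k\|^2\to\infty$.
\end{proposition}

The proof, in Appendix \ref{app:pde}, shows that $D\cG(a)$ is Hilbert--Schmidt but not of trace class.

\section{Worst-Case Loss under Pointwise Spectral Bounds}\label{sec:worst}

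We now ask what the singular values of $D\cG(a)$ alone can guarantee. The output index $s'\ge0$ is arbitrary, and the surrogate is no longer required to fit the outputs.

\subsection{Assumptions and Definitions}

Let $\kappa\in\ell^2$ be positive and nonincreasing, and define
\[
\mathfrak G(\kappa)=\{\cG\in\cW:\ \lambda_j(D\cG(a))\le\kappa_j\text{ for all $j$ and $\mu$-almost every }a\}.
\]
Let $\mathfrak G^\infty(\kappa)$ consist of those members that are smooth on $\cX$ and bounded together with all their derivatives. They satisfy the hypotheses of the weighted approximation theorem in \cite[Section 4]{difno}, with constant Lipschitz bounds. Set
\[
\mathscr D_r(\kappa)=\sup_{\cG\in\mathfrak G^\infty(\kappa)}\mathscr D_r(\cG),\qquad
\mathscr L_r(\kappa)=\sup_{\cG\in\mathfrak G(\kappa)}\mathscr L_r(\cG),
\]
so that $\mathscr D_r(\kappa)\le\mathscr L_r(\kappa)$.

\subsection{Main Result}

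\begin{theorem}[Sharp Worst-Case Loss]\label{thm:minimax}
\mbox{}
\begin{enumerate}[(i)]
\item Suppose $\sum_j\kappa_j<\infty$, and fix $k$ with $\kappa_{k+1}<\kappa_1$. Then $V_r(\kappa)\to0$, and for all $r\ge10$,
\[
\Big(1-\frac{V_r(\kappa)}{\kappa_1^2-\kappa_{k+1}^2}\Big)V_{r+k}(\kappa)\le\mathscr D_r(\kappa)\le\mathscr L_r(\kappa)\le V_{r-9}(\kappa).
\]
In particular, for $\kappa_j=j^{-\alpha}$ with $\alpha>1$,
\[
\mathscr D_r(\kappa)\sim\mathscr L_r(\kappa)\sim\Big(\frac{\alpha}{\alpha-1}\Big)^{2\alpha}\frac{r^{1-2\alpha}}{2\alpha-1}\qquad(r\to\infty).
\]
\item Suppose $\sum_j\kappa_j=\infty$. Then $\mathscr D_r(\kappa)\ge\kappa_1^2$ for every $r$. Moreover, for every sequence $\epsilon_r\to0$, there is a single operator $\cG\in\mathfrak G(\kappa)$ with $\mathscr D_r(\cG)\ge\epsilon_r$ for all large $r$.
\end{enumerate}
\end{theorem}

\begin{proof}[A Sketch of the Proof]
The upper bound follows from Corollary \ref{cor:convex}. For the lower bounds, we let many output components rotate rapidly. The phase of the $j$th component is $\xi_jy_j+w_jy_0$, where $y_0,y_1,\dots$ are independent Gaussian coordinates. The shared coordinate $y_0$ produces one large singular value, and the other singular values are bounded by the $\xi_j$.

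Since mixed partial derivatives commute, a surrogate cannot follow the oscillation in $y_0$ without also following it in $y_j$. It must therefore reproduce all the small singular directions on average, and $V_r(\xi)$ is the cost of doing so. We separate the inputs and the outputs in space, so that the multiplication part of the Jacobian gives no help. The complete proof is in Appendix \ref{app:lower}.
\end{proof}

\subsection{Remarks on the Main Result}

\paragraph{On Jacobians of Nearly Rank One}
Apply part (ii) to $\kappa=(1,\epsilon/2,\epsilon/3,\dots)$ with $0<\epsilon<1$. For every $r$, it gives a smooth operator whose Jacobian is everywhere within Hilbert--Schmidt distance $\epsilon$ of a rank-one operator of norm at most one. The zero surrogate has derivative loss at most $1+\epsilon^2$. Nevertheless, every FNO in $\cW$ with $d_Ld_v(2N+1)^d\le r$ has derivative loss at least $1-\epsilon$. Thus Hilbert--Schmidt tails of the Jacobian cannot by themselves supply a rate in the approximation theorem of \cite{difno}.

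\paragraph{On Reduced-Basis Surrogates}
The rate in part (i) requires a nonlinear encoder. Let $y=(\hat e_1,\dots,\hat e_n)$ with orthonormal $e_j\in\cX_\delta$, and let $\cG=\kappa_1(1+|y|^2)^{1/2}f$ with $\|f\|_\cY=1$. Its Jacobian has rank at most one, so $\cG\in\mathfrak G(\kappa)$ and $\mathscr L_{10}(\cG)=0$. On the other hand, $\E[D\cG^*D\cG]$ has $n$ equal nonzero eigenvalues, whose sum tends to $\kappa_1^2$ as $n\to\infty$. The Jacobian of a surrogate that reads $r$ fixed linear functionals vanishes on a fixed subspace of codimension at most $r$. Its derivative loss is therefore at least $\kappa_1^2-o(1)$. In the worst case over $\mathfrak G(\kappa)$, such surrogates do not converge, however fast $\kappa$ decays.

\section{Conclusions}

We have determined the accuracy that derivative-informed FNOs can reach at a given nonlocal rank. It is governed by the variance $V_r$ of unbiased low-rank approximation. Although the loss is defined by the Hilbert--Schmidt norm, a spectral bound on the Jacobian gives a rate only if it is of trace class. When it is, FNOs attain a rate that no linear encoder attains on the same class.

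The results have three limitations. The lower bounds apply to every architecture, but the upper bounds do not control the number of local channels or the size of the weights, and so do not give a training method. The shift of nine in the rank has not been optimized. Finally, for $\tau-s'>d/2$ we have determined the worst case but not the optimal loss of each operator, which also depends on the multiplication part of the Jacobian.

\appendix

\section{Mathematical Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:structure}]
Each layer is Lipschitz and G\^ateaux differentiable on $L^2$. It is therefore Hadamard differentiable, and the chain rule applies. The G\^ateaux derivative of $\cN:L^2\to L^2$ is
\[
\mathcal Q\,M_{d_L}(W_{d_L}+\cK_{d_L})\cdots M_1(W_1+\cK_1)\,\mathcal R,
\]
where $M_\ell$ is multiplication by $\sigma'$ evaluated at the pre-activations, a bounded function. Deleting one $\cK_\ell$ changes this product by a bounded operator of rank at most $\rank\cK_\ell$. Deleting all of them leaves a multiplication operator. By (F2), the G\^ateaux derivative agrees with $D\cN(a)$ on $\cX_\delta$ for almost every $a$.

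Suppose that $m\ne0$, and choose $l\in\Z^d$ such that the Fourier coefficient $m_l$ is nonzero. Complexify, and put $\phi_k(x)=e^{i\langle k,x\rangle}$. Since $K$ is compact, $\|K\phi_k\|_{L^2}\to0$ as $|k|\to\infty$. Hence the Fourier coefficient of $D\cN(a)\phi_k$ at $k+l$ tends to $m_l$. For large $|k|$ it follows that
\[
\|D\cN(a)\phi_k\|_\cY^2\big/\|\phi_k\|_{\cX_\delta}^2\ge c\,|k|^{-2(\tau-s')}
\]
with $c>0$. The left side is summable over $k$, which is impossible if $\tau-s'\le d/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:V}]
For any admissible $\theta$ and any $z$, we have $2\xi_jz_j\le\theta_jz_j^2+\xi_j^2/\theta_j$ and $\sum_j\theta_jz_j^2\le|z|_{[r]}^2$, where terms $\xi_j^2/\theta_j$ with $\xi_j=0$ are read as zero. Thus the first supremum in \eqref{eq:dual} is at most $|\xi|^2+V_r(\xi)$. If $\xi_{r+1}=0$, take $\theta_j=1_{\{j\le r\}}$ and $z=\xi$. If $\sum_j\xi_j=\infty$, take $z_j=1_{\{j\le n\}}$ and let $n\to\infty$.

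In the remaining case, $t$ exists by continuity. The number $k$ of entries $\xi_j\ge t$ is less than $r$, and $\sum_{j>k}\xi_j=(r-k)t$. Take $\theta_j=\min\{1,\xi_j/t\}$ and $z^{(n)}_j=\max\{\xi_j,t\}1_{\{j\le n\}}$ for $n>r$. Then
\[
\sum_j\frac{\xi_j^2}{\theta_j}=\sum_{j\le k}\xi_j^2+(r-k)t^2=|z^{(n)}|_{[r]}^2=\lim_{n'\to\infty}\langle\xi,z^{(n')}\rangle .
\]
This proves (i), and (ii) for sequences. The operator version follows from von Neumann's trace inequality, with equality for $\Sigma$ having the singular vectors of $A$.

In (iii), monotonicity is clear from \eqref{eq:V}, and the lower bound follows by taking $z=\xi$. For the two upper bounds, take $\theta_j=1$ for $j\le k$. For the one in \eqref{eq:Vbounds}, also take $\theta_j=\min\{1,(r-k)\xi_j/\sum_{i>k}\xi_i\}$ for $j>k$.

In (iv), we have $k\to\infty$ and $t\sim ck^{-\alpha}$ as $r\to\infty$. Therefore $r=k+t^{-1}\sum_{j>k}\xi_j\sim k\alpha/(\alpha-1)$, and \eqref{eq:threshold} gives
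\[
V_r(\xi)\sim c^2k^{1-2\alpha}\Big(\frac1{\alpha-1}-\frac1{2\alpha-1}\Big)=\frac{\alpha}{\alpha-1}\cdot\frac{c^2k^{1-2\alpha}}{2\alpha-1}.
\]
Substituting for $k$ completes the proof.
\end{proof}

\section{Rank Reduction by Lamination}\label{app:laminate}

In this appendix we modify a map between Euclidean spaces so that its Jacobian is close to rank $r+1$, at a cost of $V_r$. We write $\mathbb M_q$ for the set of $p\times n$ matrices of rank at most $q$.

\subsection{Priority Sampling}

The following lemma is a case of Szegedy's theorem \cite{szegedy}. We give a short proof.

\begin{lemma}[Second Moment of Priority Sampling]\label{lem:priority}
Let $\xi_1,\dots,\xi_n\in(0,1]$ have integer sum $m\ge1$, with $n\ge m+2$. Let $\pi_j=\xi_j/u_j$, where the $u_j$ are independent and uniform on $(0,1)$. Let $T$ be the $(m+2)$th largest of the $\pi_j$, and set $X_j=\max\{\xi_j,T\}1_{\{\pi_j>T\}}$. Then $\E T^2<\infty$ and $\E|X|^2\le m$.
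\end{lemma}

\begin{proof}
Since $\mathbb P(\pi_j>t)=\min\{1,\xi_j/t\}$, we have $\mathbb P(T>t)=O(t^{-3})$, so $\E T^2<\infty$. Let $T_j\ge T$ be the $(m+1)$th largest of the $\pi_i$ with $i\neq j$. The events $\pi_j>T$ and $\pi_j>T_j$ coincide, and on them $T=T_j$. As $T_j$ is independent of $\pi_j$, we get $\E[X_j\mid T_j]=\xi_j$. The sum $S=\sum_jX_j$ therefore satisfies
\[
\E S=m,\qquad \E[TS]=\sum_j\xi_j\,\E T_j .
\]

Let $P_j(t)$ be the probability that exactly $m+1$ of the $\pi_i$ with $i\ne j$ exceed $t$. The density of $T$ is $\sum_j\xi_jt^{-2}1_{\{t>\xi_j\}}P_j(t)$. The event $T\le t<T_j$ requires that $\pi_j\le t$ and that exactly $m+1$ of the others exceed $t$. Hence
\begin{equation}\label{eq:TS}
\E[TS]-m\,\E T=\sum_j\xi_j\int_0^\infty\mathbb P(T\le t<T_j)\,dt\le\sum_j\xi_j\int_{\xi_j}^\infty P_j(t)\,dt=\E T^2 .
\end{equation}
Almost surely, exactly $m+1$ of the $X_j$ are nonzero, so $S\ge(m+1)T$. With \eqref{eq:TS}, this gives $\E T^2\le\E T$.

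Each nonzero $X_j$ either equals $T$ or lies in $(T,1]$, so $(X_j-T)(X_j-1)\le0$. Summing over these indices gives $|X|^2\le(1+T)S-(m+1)T$. By \eqref{eq:TS}, we conclude that $\E|X|^2\le m+\E T^2-\E T\le m$.
\end{proof}

The property of priority sampling that we need is that it can be reached by a martingale that moves one coordinate at a time.

\begin{lemma}[Separately Convex Functions]\label{lem:separate}
Let $g:\R^n\to\R$ be convex in each variable separately, with $0\le g(z)\le C(1+|z|^2)$. Suppose that $g(z)\le|z|^2$ whenever $z$ has at most $r+1$ nonzero entries. Then $g(\xi)\le|\xi|^2+V_r(\xi)$ for all $\xi\in[0,\infty)^n$.
\end{lemma}

\begin{proof}
We may assume that $\xi$ has at least $r+2$ nonzero entries. Replacing $g$ by $t^{-2}g(t\,\cdot)$ and $\xi$ by $\xi/t$, we may also assume that $t=1$ in \eqref{eq:threshold}. Call $j$ active if $0<\xi_j<1$. If $k$ entries are at least one, then the active entries sum to $m=r-k\ge1$, there are at least $m+2$ of them, and
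\[
|\xi|^2+V_r(\xi)=m+\sum_{\xi_j\ge1}\xi_j^2 .
\]

Define $\pi_j$, $T$ and $X$ from the active entries as in Lemma \ref{lem:priority}, and fix $0<\eta<1$. Start at $\xi$. In round $i=1,2,\dots$, visit the active coordinates in order, and replace the $j$th by
\[
\max\{\xi_j,i\eta\}\,1_{\{\pi_j>i\eta\}}.
\]
These values form a martingale in $i$ starting from $\xi_j$, and the martingales for different $j$ are independent. Each visit changes only one coordinate, so $g$ evaluated along the process is a submartingale.

Stop as soon as only $m+1$ active coordinates are nonzero, and call the resulting vector $X^\eta$. This happens in round $\lceil T/\eta\rceil$. Until then, the active coordinates are bounded by the square-integrable variable $1+T$. Since $X^\eta$ has $r+1$ nonzero entries, optional stopping and dominated convergence give $g(\xi)\le\E g(X^\eta)\le\E|X^\eta|^2$.

The $\pi_j$ are almost surely distinct, so the active part of $X^\eta$ tends to $X$ almost surely as $\eta\to0$. Dominated convergence and Lemma \ref{lem:priority} complete the proof.
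\end{proof}

\subsection{Lowering the Rank of a Jacobian}

\begin{lemma}[Lamination]\label{lem:laminate}
Let $\gamma$ be the standard Gaussian measure on $\R^n$, let $F\in C_c^\infty(\R^n;\R^p)$, and let $\epsilon>0$. There is $\widetilde F\in C_c^\infty(\R^n;\R^p)$ with $\sup|\widetilde F-F|\le\epsilon$,
\[
\int\dist(D\widetilde F,\mathbb M_{r+1})^2\,d\gamma\le\epsilon,\qquad
\int|D\widetilde F-DF|^2\,d\gamma\le\int V_r(DF)\,d\gamma+\epsilon .
\]
\end{lemma}

\begin{proof}
For $\Lambda>0$, put $f(A)=|A|^2+\Lambda\dist(A,\mathbb M_{r+1})^2$ and
\[
f^{\mathrm{qc}}(A)=\inf\Big\{\int_{(0,1)^n}f(A+D\varphi):\ \varphi\in C_c^\infty((0,1)^n;\R^p)\Big\}.
\]
For a continuous $f\ge0$ of quadratic growth, this formula gives the quasiconvex envelope of $f$, which is convex along every line whose direction has rank one \cite[Theorems 6.9 and 5.3]{dacorogna}. Also $0\le f^{\mathrm{qc}}\le f\le(1+\Lambda)|\cdot|^2$.

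Given a singular value decomposition $A=\sum_j\lambda_ju_j\otimes v_j$, apply Lemma \ref{lem:separate} to $g(z)=f^{\mathrm{qc}}(\sum_jz_ju_j\otimes v_j)$. This gives $f^{\mathrm{qc}}(A)\le|A|^2+V_r(A)$. Since $\int D\varphi=0$, for each $A$ there is a test function $\varphi$ with
\begin{equation}\label{eq:cell}
\int_{(0,1)^n}\Big(|D\varphi|^2+\Lambda\dist(A+D\varphi,\mathbb M_{r+1})^2\Big)<V_r(A)+\frac\epsilon2 .
\end{equation}
For fixed $\varphi$, both sides are continuous in $A$. Finitely many test functions therefore suffice for all $A$ in the compact range of $DF$.

On each cube $z+h[0,1]^n$, $z\in h\Z^n$, that meets the support of $F$, add $h\varphi((\cdot-z)/h)$ to $F$. Here $\varphi$ is one of these finitely many functions, chosen to satisfy \eqref{eq:cell} for $A=DF(z)$. The resulting maps $F_h$ converge uniformly to $F$. By the uniform continuity of $DF$, of $V_r(DF)$ and of the Gaussian density,
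\[
\limsup_{h\to0}\int\Big(|DF_h-DF|^2+\Lambda\dist(DF_h,\mathbb M_{r+1})^2\Big)d\gamma\le\int V_r(DF)\,d\gamma+\frac\epsilon2 .
\]
The right side does not depend on $\Lambda$. Choose $\Lambda$ large, and then $h$ small.
\end{proof}

\section{Construction of FNOs with Small Nonlocal Rank}\label{app:construction}

\subsection{Additive Encoders}

We call a map $U:\R^n\to\R^p$ \textit{additive of rank $q_1+q_2+q_3$} if
\begin{equation}\label{eq:additive}
U(y)=g_4(c_1,c_2,c_3),\qquad c_\ell=\sum_{j=1}^ng_{\ell,j}(y_j,c_1,\dots,c_{\ell-1})\in\R^{q_\ell}\quad(\ell=1,2,3),
\end{equation}
where all the functions are smooth, and the $g_{\ell,j}$ are bounded with bounded first derivatives. The sums will become spatial averages in the FNO.

\begin{lemma}[Additive Approximation]\label{lem:additive}
Let $n\ge3$, and let $\gamma$ be a nondegenerate Gaussian measure on $\R^n$. For every $F\in C_c^\infty(\R^n;\R^p)$, $q\ge1$ and $\epsilon>0$, there is an additive map $U$ of rank $q+8$ with
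\[
\int\big(|U-F|^2+|DU-DF|^2\big)\,d\gamma\le C_n\int\dist(DF,\mathbb M_q)^2\,d\gamma+\epsilon,
\]
where $C_n$ depends only on $n$.
\end{lemma}

\begin{proof}
Throughout the proof, $C$ denotes constants that depend only on $n$.

\paragraph{Step 1: Projection onto a Skeleton}
For $z\in\R^n$, let $\nu(z)\le1/2$ be the third smallest of the numbers $\dist(z_j,\Z)$. The set $\{\nu<t\}$ has measure at most $Ct^3$ in the unit cube, so $\nu^{-2}$ is periodic and locally integrable.

We need a smooth substitute for $\nu$ that can be computed from three sums. For $0<\eta<1$, set
\[
v_j=(\sin^2(\pi z_j)+\eta^2)^{1/2},\qquad w_j=1/v_j,\qquad b(z)=\frac{S_2}{8n^2S_3},
\]
where $S_i$ is the $i$th elementary symmetric polynomial of $w_1,\dots,w_n$. Let $v_*$ be the third smallest of the $v_j$, so that $2\nu\le v_*\le\pi\nu+\eta$. Comparing $S_2$ and $S_3$ with their largest terms gives
\begin{equation}\label{eq:b}
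\frac{\nu}{4n^5}\le\frac{v_*}{8n^5}\le b\le\frac{v_*}{8}<\frac14 .
\end{equation}
Let $S_i'$ be the elementary symmetric polynomials with $w_j$ omitted. Newton's inequality $S_1'S_3'\le(S_2')^2$ gives
\[
\frac{\partial}{\partial v_j}\frac{S_2}{S_3}=\frac{\partial}{\partial v_j}\frac{v_jS_2'+S_1'}{v_jS_3'+S_2'}=\frac{(S_2')^2-S_1'S_3'}{(v_jS_3'+S_2')^2}\in[0,1].
\]
Hence $|\nabla b|\le C$, uniformly in $\eta$.

Let $\Psi$ be smooth and nondecreasing, with $\Psi(t)=\pm\frac12$ for $\pm t\ge1$. Define a smooth staircase on $\R\times(0,\frac12)$ by
\[
\Theta(t,b)=k+\Psi\big((t-k)/b\big)\qquad\text{for }|t-k|\le\tfrac12,\ k\in\Z .
\]
It satisfies $|\Theta-t|\le1$ and $|\nabla\Theta|\le C/b$, and $\Theta\in\Z+\frac12$ when $\dist(t,\Z)\ge b$. The map $R(z)=(\Theta(z_j,b(z)))_{j=1}^n$ therefore satisfies
\begin{equation}\label{eq:R}
|R(z)-z|_\infty\le1,\qquad |DR(z)|\le C/\nu(z).
\end{equation}
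If $b\ge\eta$, then $8b\le v_*\le\pi\nu+b$, so $\nu\ge b$. In that case at most two coordinates of $R(z)$ lie outside $\Z+\frac12$.

Finally, let $\zeta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and set $\chi=\zeta(b/\eta)$. By \eqref{eq:b},
\begin{equation}\label{eq:chi}
|1-\chi|\le1_{\{\nu\le C\eta\}},\qquad|\nabla\chi|\le C\nu^{-1}1_{\{\nu\le C\eta\}}.
\end{equation}

\paragraph{Step 2: Taylor Expansion about the Skeleton}
Choose $P\in C_c^\infty(\R^n;\R^{p\times q})$ and $Q\in C_c^\infty(\R^n;\R^{q\times n})$ so that, with $B=PQ$, the integral $\int|DF-B|^2d\gamma$ is as close as we wish to $\int\dist(DF,\mathbb M_q)^2d\gamma$. To do so, factor a best rank-$q$ approximation of $DF$ at the center of each cube of a fine grid, and multiply both factors by a cutoff supported in that cube.

For $0<h<1$, set $R_h(y)=hR(y/h)$ and
\[
U_0(y)=F(R_h(y))+B(R_h(y))\,(y-R_h(y)).
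\]
Its derivative in a direction $e$ is
\[
DU_0\,e=B(R_h)e+(DF-B)(R_h)\,DR_h\,e+\big(DB(R_h)[DR_h\,e]\big)(y-R_h).
\]
By \eqref{eq:R}, there is a constant $C'$, independent of $h$ and $\eta$, such that
\begin{equation}\label{eq:U0}
|U_0-F|\le C'h,\qquad |DU_0-DF|(y)\le\frac{C\,|DF-B|(y)+C'h}{\nu(y/h)} .
\end{equation}
Both $U_0$ and $F$ vanish outside a compact set that is independent of $h$ and $\eta$. By periodic averaging, the $\gamma$-integral over this set of the square of the last bound tends, as $h\to0$, to
\[
C^2\int_{[0,1]^n}\nu^{-2}\cdot\int|DF-B|^2\,d\gamma .
\]
Thus, for a suitable $B$ and a small $h$, the map $U_0$ satisfies the inequality of the lemma with $\epsilon/2$ in place of $\epsilon$, for every $\eta$.

Fix this $h$, and put $U_1(y)=\chi(y/h)U_0(y)$. By \eqref{eq:chi}, \eqref{eq:U0} and dominated convergence, $\|U_1-U_0\|_{H^1(\gamma)}\to0$ as $\eta\to0$. Fix a sufficiently small $\eta$. It remains to approximate $U_1$ in $H^1(\gamma)$ by additive maps.

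\paragraph{Step 3: Encoding by Sums}
Choose $L$ so that $F$, $P$ and $Q$ are supported in $(-L+1,L-1)^n$. Let $\iota$ be smooth and nondecreasing, equal to the identity on $[-L,L]$, and constant on each half-line $\pm t\ge L+1$. Apply it coordinatewise, and put $\bar R=\iota(R_h)$. Then $U_1(y)=\Xi(y,\bar R(y))$, where
\[
\Xi(y,z)=\chi(y/h)\big[F(z)+P(z)Q(z)(\iota(y)-z)\big].
\]
Indeed, if $R_h(y)\in(-L+1,L-1)^n$, then $\iota$ fixes both $R_h(y)$ and $y$. Otherwise both sides vanish.

Let $\mathcal S=\{\bar R(y):\chi(y/h)\ne0\}$. By Step 1, a point of $\mathcal S$ has at most two coordinates outside the finite set $\iota(h(\Z+\frac12))$. So $\mathcal S$ is a bounded subset of a finite union of affine planes, and $\mathcal S-\mathcal S$ lies in a finite union of linear subspaces of dimension at most five. A generic linear map $A:\R^n\to\R^5$ is injective on each of these subspaces, and is therefore bi-Lipschitz on $\mathcal S$. Extending its inverse, we obtain a bounded Lipschitz map $\Gamma:\R^5\to\R^n$ with $\Gamma(Az)=z$ for $z\in\mathcal S$.

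With $w_j$ evaluated at $z=y/h$, define
\[
c_1=\sum_j(w_j,w_j^2,w_j^3)\in\R^3 .
\]
By Newton's identities, $b$ is a rational function of $c_1$ whose denominator does not vanish on the compact range of $c_1$. Hence $b=\tilde b(c_1)$ for a smooth function $\tilde b:\R^3\to(0,\frac12)$ that is constant outside a compact set. With $A_j$ the columns of $A$, define
\[
c_2=A\bar R=\sum_jA_j\,\iota\big(h\,\Theta(y_j/h,\tilde b(c_1))\big)\in\R^5 .
\]
Then $U_1(y)=\Xi(y,\Gamma(c_2(y)))$ for every $y$.

The decoder $\Gamma$ need not be smooth. Its mollifications, composed with $c_2$, converge uniformly to $\Gamma\circ c_2$ and are bounded in $H^1(\gamma)$. By Mazur's lemma, there are convex combinations $\Gamma_k$ of the mollifications such that $\Gamma_k\circ c_2\to\Gamma\circ c_2$ both uniformly and in $H^1(\gamma)$. Since $\Xi$ has bounded first and second derivatives, $\Xi(y,\Gamma_k(c_2))\to U_1$ in $H^1(\gamma)$.

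Finally, with $Q_j$ the columns of $Q$, define
\[
c_3=\sum_jQ_j(\Gamma_k(c_2))\,\iota(y_j)\in\R^q .
\]
Writing $z=\Gamma_k(c_2)$, we have
\[
\Xi(y,z)=\zeta(\tilde b(c_1)/\eta)\big[F(z)+P(z)(c_3-Q(z)z)\big].
\]
This is a smooth function of $(c_1,c_2,c_3)$, so the map is additive of rank $3+5+q$.
\end{proof}

\subsection{Realization by Five FNO Layers}

\begin{lemma}[Realization]\label{lem:realize}
Let $U:\R^n\to\R^p$ be additive of rank $q$, let $x_1,\dots,x_n\in\T^d$, and let $\phi_1,\dots,\phi_p\in C^\infty(\T^d)$. Then
\[
\cH(a)=\sum_{i=1}^pU_i(a(x_1),\dots,a(x_n))\,\phi_i
\]
is a limit in $\cW$ of FNOs in $\mathfrak N_q\cap C^1(\cX;\cY)$ with five layers and $N=0$.
\end{lemma}

\begin{proof}
We first replace point values by averages of bounded quantities. Choose $t_0,t_1$ with $\sigma'(t_0)\ne\sigma'(t_1)$. For a small $\eta>0$, the function
\[
\vartheta(t)=\sigma(t_1+\eta t)-\sigma(t_0+\eta t)
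\]
has nonvanishing derivative on $[-1,1]$. Both $\vartheta$ and $\vartheta'$ are bounded on $\R$, because $\sigma$ is Lipschitz. Choose $g\in C_c^\infty(\R)$ with $g(\vartheta(t))=t$ on $[-1,1]$. Then $t\mapsto Mg(\vartheta(t/M))$ is the identity on $[-M,M]$, and its Lipschitz constant does not depend on $M$.

Let $\psi_{j,M}$ be a smooth probability density supported within distance $1/M$ of $x_j$. With the functions in \eqref{eq:additive}, set
\[
f_\ell(u,x,c)=\sum_j\psi_{j,M}(x)\,g_{\ell,j}(Mg(u),c)\quad(\ell\le3),\qquad f_4(x,c)=\sum_ig_{4,i}(c)\phi_i(x).
\]
Define $u(x)=\vartheta(a(x)/M)$ and
\[
c_\ell^M=\int_{\T^d}f_\ell(u(x),x,c_1^M,\dots,c_{\ell-1}^M)\,dx,\qquad \cH_M(a)=f_4(\cdot,c_1^M,c_2^M,c_3^M).
\]
Since $\tau>d/2$, evaluation at $x$ is a functional on $\cX_\delta$ that depends continuously on $x$ in norm. By induction on $\ell$, the values $c_\ell^M(a)$ and their derivatives along $\cX_\delta$ are bounded uniformly in $a$ and $M$. For every continuous $a$, they converge as $M\to\infty$ to those of $c_\ell(a(x_1),\dots,a(x_n))$. Dominated convergence gives $\cH_M\to\cH$ in $\cW$.

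Now fix $M$. The quantities $u(x)$ and $c_\ell^M$ stay in compact sets that do not depend on $a$. Write each $f_\ell$ as a smooth function on Euclidean space, replacing $x$ by $e(x)=(\cos x^i,\sin x^i)_{i=1}^d$. For every $k$, linear combinations of the functions $z\mapsto\sigma(\langle w,z\rangle+b)$ approximate any smooth function in $C^k$ on compact sets \cite[Theorem 4.1]{pinkus}. On neighborhoods of the relevant compact sets, we use such networks to approximate $f_1,f_2,f_3$ and the scalar identity in $C^1$, and $f_4$ in $C^{k+1}$ for an integer $k\ge s'$. We arrange their neurons as follows.
\begin{enumerate}[(i)]
\item Layer 1 has the two channels $\sigma(t_i+\eta a(x)/M)$, whose difference is $u(x)$.
\item For $\ell=1,2,3$, layer $\ell+1$ contains the neurons of the network for $f_\ell$. It also contains a separate identity network for $u$ and for each component of $c_1,\dots,c_{\ell-1}$, which carries that scalar forward.
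\item Layer 5 contains the neurons of the network for $f_4$, and $\mathcal Q$ combines them.
\end{enumerate}

Carried scalars enter a layer through $W$, and $e(x)$ enters through the bias. The new vector $c_\ell$ is the spatial mean of a linear map from the channels of layer $\ell+1$ to $\R^{q_\ell}$. It therefore enters layer $\ell+2$ through a multiplier that is supported at the zero mode and has rank at most $q_\ell$. After padding to a common width, we obtain an FNO $\cN$ of nonlocal rank at most $q$.

The carried copies of $c_\ell$ remain constant in $x$. Hence $\cN(a)=\tilde f_4(e(\cdot),\tilde c(a))$, where $\tilde f_4$ is the last network and $\tilde c:L^2\to\R^q$. The map $\tilde c$ is built from integrals of smooth functions of $a(x)$ with bounded first derivatives. Its G\^ateaux derivative is bounded, and is continuous in $a$ by dominated convergence. Thus $\cN\in C^1(\cX;\cY)\cap\cW$. As the network errors tend to zero, $\tilde c$ and $D\tilde c$ converge to $c^M$ and $Dc^M$ uniformly on $L^2$. It follows that $\cN\to\cH_M$ in $\cW$.
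\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem \ref{thm:fit}]
\textit{Part (i).} Fix $\epsilon>0$. Let $\Pi$ be a Fourier truncation on $\cY$ with $\|\cG-\Pi\cG\|_\cW<\epsilon$, and let $\phi_1,\dots,\phi_p$ be an orthonormal basis of its range. Projection does not increase singular values, so $V_r(\Pi D\cG)\le V_r(D\cG)$. On operators with values in this range, $V_r$ is continuous and $V_r(A)\le p\|A\|^2$ by \eqref{eq:Vbounds}. Hence $\cH\mapsto\E V_r(D\cH)$ is finite and continuous on $\Pi\cW$.

Point evaluations span a dense subspace of the dual of $\cX_\delta$. Therefore the operators
\[
\cH_F(a)=\sum_{i=1}^pF_i(a(x_1),\dots,a(x_n))\,\phi_i,
\]
with $n\ge3$, distinct points $x_j$ and $F\in C_c^\infty(\R^n;\R^p)$, are dense in $\Pi\cW$. Choose one with
\[
\|\cG-\cH_F\|_\cW\le\epsilon,\qquad \E V_r(D\cH_F)\le\E V_r(D\cG)+\epsilon .
\]
The vector $y=(a(x_j))_j$ is Gaussian with an invertible covariance matrix $\mathsf C$. The operator $D\cH_F(a)$ has the same nonzero singular values as $DF(y)\mathsf C^{1/2}$. From now on, $n$ and $\mathsf C$ are fixed.

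Apply Lemma \ref{lem:laminate} to $z\mapsto F(\mathsf C^{1/2}z)$ with tolerance $\epsilon'\le\epsilon$, and change variables back. We obtain $\widetilde F\in C_c^\infty(\R^n;\R^p)$ with $\sup|\widetilde F-F|\le\epsilon$,
\[
\E\|D\cH_{\widetilde F}-D\cH_F\|^2\le\E V_r(D\cG)+2\epsilon,\qquad
\E\dist(D\widetilde F(y),\mathbb M_{r+1})^2\le|\mathsf C^{-1}|\,\epsilon' .
\]
If $\epsilon'$ is small enough, Lemma \ref{lem:additive} with $q=r+1$ gives an additive map $U$ of rank $r+9$ with $\|\cH_U-\cH_{\widetilde F}\|_\cW<\epsilon$. Lemma \ref{lem:realize} then gives an FNO $\cN$ of the required form with $\|\cN-\cH_{\widetilde F}\|_\cW\le\epsilon$. Altogether,
\[
\|\cG-\cN\|_{L^2_\mu}\le3\epsilon,\qquad
\big(\E\|D\cG-D\cN\|^2\big)^{1/2}\le\big(\E V_r(D\cG)+2\epsilon\big)^{1/2}+2\epsilon .
\]
Letting $\epsilon\to0$ proves (i).

\textit{Part (ii).} We may assume that the lower limit is finite, and pass to a subsequence that attains it. By (F1), $D\cN_k\to D\cG$ weakly in $L^2_\mu(\cX;\HS)$. The functional $A\mapsto\E[\|A\|^2+V_r(A)]$ is convex, and is lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous. Since $V_r(D\cN_k)=0$ by Lemma \ref{lem:structure},
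\[
\liminf_k\E\|D\cN_k-D\cG\|^2=\liminf_k\E\|D\cN_k\|^2-\E\|D\cG\|^2\ge\E V_r(D\cG).\qedhere
\]
\end{proof}

\subsection{Proof of the Elliptic PDE Result}\label{app:pde}

\begin{proof}[Proof of Proposition \ref{prop:pde}]
For continuous $a$, the operator $L_a=-\nabla\cdot e^a\nabla+I$ is an isomorphism from $H^1$ to $H^{-1}$, and its inverse has norm at most $e^{\|a\|_\infty}$. The map $\cG:C(\T^2)\to H^1$ is smooth, with
\[
D\cG(a)h=L_a^{-1}\nabla\cdot(hw),\qquad w=e^a\nabla u\in L^2 .
\]
For an orthonormal basis $(\psi_j)$ of $H^2$, the sum $\sum_j\psi_j(x)^2$ is a finite constant. Hence $\|\cG(a)\|_\cY+\|D\cG(a)\|\le Ce^{3\|a\|_\infty}$. By Fernique's theorem and (F3), $\cG\in\cW$.

Since $f$ is nonconstant, $w\ne0$. Choose $l$ with nonzero Fourier coefficient $w_l\in\mathbb C^2$. Consider the operator $h\mapsto\nabla\cdot(hw)$ from $H^2$ to $H^{-1}$. Its matrix entry between the normalized Fourier modes $k$ and $k+l$ has modulus
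\[
\frac{|(k+l)\cdot w_l|}{(1+|k|^2)(1+|k+l|^2)^{1/2}} .
\]
This is at least $c|k|^{-2}$ for large $k$ in an open cone, so its sum over $\Z^2$ diverges. The operator is therefore not of trace class, and neither is $D\cG(a)$. By Lemma \ref{lem:V}(i), $V_r(D\cG(a))=\infty$ almost surely. Both claims now follow from Theorem \ref{thm:fit}.
\end{proof}

\section{Worst-Case Lower Bounds}\label{app:lower}

\subsection{Operators with a Shared Oscillation}

Fix disjoint nonempty open sets $O_1,O_2\subset\T^d$. Choose $e_0,e_1,\ldots\in C_c^\infty(O_1)$ that are orthonormal in $\cX_\delta$. Choose $f_1,f_1',f_2,f_2',\ldots\in(I-\Delta)^{-s'}C_c^\infty(O_2)$ that are orthonormal in $\cY$. The functionals $y_j=\hat e_j$ are continuous on $\cX$, and are independent standard Gaussian variables. We write $\partial_j$ for the derivative in the direction $e_j$.

Let $\xi\in(0,\infty)^n$ be nonincreasing, let $0\ne\beta\in[0,\infty)^n$, and let $\rho>0$. Put
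\[
\theta=\langle\xi,\beta\rangle/\rho^2,\qquad w_j=(\xi_j\beta_j/\theta)^{1/2},\qquad\text{so that }|w|=\rho .
\]
For $\omega>0$, set $\varphi_j=\omega(\xi_jy_j+w_jy_0)$ and
\[
u_j=f_j\cos\varphi_j+f_j'\sin\varphi_j,\qquad v_j=-f_j\sin\varphi_j+f_j'\cos\varphi_j,\qquad
\cG_\omega=\frac1\omega\sum_{j=1}^nu_j .
\]
The operator $\cG_\omega$ is smooth on $\cX$ and bounded together with all its derivatives. Its Jacobian is
\[
D\cG_\omega=\sum_{j=1}^nv_j\otimes(\xi_je_j+w_je_0).
\]
In the orthonormal system $(v_j)$, the operator $D\cG_\omega D\cG_\omega^*$ has the matrix $\diag(\xi_j^2)+ww^{\mathsf T}$. By eigenvalue interlacing, at every input,
\begin{equation}\label{eq:spectrum}
\|D\cG_\omega\|^2=|\xi|^2+\rho^2,\qquad\lambda_1(D\cG_\omega)^2\le\xi_1^2+\rho^2,\qquad\lambda_{j+1}(D\cG_\omega)\le\xi_j,
\end{equation}
where $\xi_j=0$ for $j>n$.

\begin{lemma}[Lower Bound for $\cG_\omega$]\label{lem:lower}
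Let $\Pi$ be the orthogonal projection of $\cY$ onto the span of $f_1,f_1',\dots,f_n,f_n'$. For every $r\ge1$,
\begin{equation}\label{eq:lower}
\liminf_{\omega\to\infty}\ \inf_{\cN\in\mathfrak N_r}\E\|\Pi(D\cG_\omega-D\cN)\|^2\ge|\xi|^2+2\langle\xi,\beta\rangle-|\xi+\beta|_{[r]}^2-\frac{\langle\xi,\beta\rangle^2}{\rho^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cN\in\mathfrak N_r$, let $\Pi'$ be the orthogonal projection of $\cX_\delta$ onto the span of $e_0,\dots,e_n$, and put $B=\Pi\,D\cN\,\Pi'$. Write $D\cN(a)h=mh+Kh$ as in Lemma \ref{lem:structure}. For $f\in\{f_j,f_j'\}$, the functions $me_i$ and $(I-\Delta)^{s'}f$ have disjoint supports. Hence
\[
\langle D\cN(a)e_i,f\rangle_\cY=\langle Ke_i,(I-\Delta)^{s'}f\rangle_{L^2},
\]
and $B$ has rank at most $r$ almost surely. Since $\Pi\,D\cG_\omega\Pi'=D\cG_\omega$, it suffices to bound $\mathcal E=\E\|D\cG_\omega-B\|^2$ from below.

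We add to $D\cG_\omega$ a field that is almost orthogonal to all derivatives:
\[
Z=\sum_jv_j\otimes(\beta_je_j-\theta w_je_0)=\sum_j\frac{\theta w_j}{\xi_j}\,v_j\otimes(w_je_j-\xi_je_0).
\]
To check this, note that for a cylindrical operator $\psi$,
\[
\E\langle y_0\psi-\partial_0\psi,\partial_j\cN\rangle=\E\langle y_j\psi-\partial_j\psi,\partial_0\cN\rangle .
\]
Indeed, if $\cN$ is replaced by a cylindrical operator $\cH$, then both sides equal $\E\langle\psi,\partial_0\partial_j\cH\rangle$ by Gaussian integration by parts. The identity extends to $\cW$ by density. For $\psi=u_j/\omega$, it reads
\[
\E\langle v_j,B(w_je_j-\xi_je_0)\rangle=\frac1\omega\,\E\langle u_j,B(y_0e_j-y_je_0)\rangle .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:spectrum},
\begin{equation}\label{eq:Z}
|\E\langle Z,B\rangle|\le\frac{C}{\omega}\big(\E\|B\|^2\big)^{1/2}\le\frac{C'}{\omega}(1+\mathcal E),
\end{equation}
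with constants that depend only on $\xi$, $\beta$ and $\rho$.

Let $\Sigma=D\cG_\omega+Z$. In the system $(v_j)$, the operator $\Sigma\Sigma^*$ has the matrix $\diag((\xi_j+\beta_j)^2)+(1-\theta)^2ww^{\mathsf T}$. The sum of the $r$ largest eigenvalues is subadditive, so
\[
\|\Sigma\|_{[r]}^2\le|\xi+\beta|_{[r]}^2+(1-\theta)^2\rho^2 .
\]
Since $\rank B\le r$, \eqref{eq:dual} gives $2\langle\Sigma,B\rangle-\|B\|^2\le\|\Sigma\|_{[r]}^2$. Therefore, almost surely,
\begin{align*}
\|D\cG_\omega-B\|^2&=\|D\cG_\omega\|^2-2\langle\Sigma,B\rangle+\|B\|^2+2\langle Z,B\rangle\\
&\ge|\xi|^2-|\xi+\beta|_{[r]}^2+(2\theta-\theta^2)\rho^2+2\langle Z,B\rangle .
\end{align*}
The first three terms of the last line sum to the right side of \eqref{eq:lower}, which we call $L$. Taking expectations and using \eqref{eq:Z} gives $(1+2C'/\omega)\,\mathcal E\ge L-2C'/\omega$. This bound is uniform in $\cN$, and the lemma follows.
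\end{proof}

\subsection{Proof of the Worst-Case Theorem}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Fix $k$ with $\kappa_{k+1}<\kappa_1$, and take
\[
\rho^2=\kappa_1^2-\kappa_{k+1}^2,\qquad\xi=(\kappa_{k+1},\dots,\kappa_{k+n}),\qquad n>r .
\]
By \eqref{eq:spectrum}, $\cG_\omega\in\mathfrak G^\infty(\kappa)$ for every choice of $\beta$ and $\omega$. Hence $\mathscr D_r(\kappa)$ is at least the right side of \eqref{eq:lower}.

\textit{Part (i).} The upper bound follows from Corollary \ref{cor:convex} and the monotonicity of $V_{r-9}$ in each entry. Also $V_r(\kappa)\to0$ by \eqref{eq:Vbounds}.

For the lower bound, let $t$ be the threshold \eqref{eq:threshold} of $\xi$, and take $\beta_j=(t-\xi_j)_+$. By Lemma \ref{lem:V}(i) and (ii),
\[
\langle\xi,\beta\rangle=V_r(\xi),\qquad|\xi|^2+2\langle\xi,\beta\rangle-|\xi+\beta|_{[r]}^2=V_r(\xi).
\]
Since $V_r(\xi)\le V_r(\kappa)$, we obtain
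\[
\mathscr D_r(\kappa)\ge V_r(\xi)-\frac{V_r(\xi)^2}{\rho^2}\ge\Big(1-\frac{V_r(\kappa)}{\rho^2}\Big)V_r(\xi).
\]
As $n\to\infty$, monotonicity and lower semicontinuity give $V_r(\xi)\to V_r((\kappa_j)_{j>k})\ge V_{r+k}(\kappa)$. This proves the lower bound when the factor in parentheses is nonnegative, and otherwise the bound is trivial. The asymptotic formula follows from Lemma \ref{lem:V}(iv), with $k=1$.

\textit{Part (ii).} Let $S=\sum_j\xi_j$, and take $\beta_j=\rho^2/S$ for every $j$. Then $\langle\xi,\beta\rangle=\rho^2$, and the right side of \eqref{eq:lower} is at least
\begin{equation}\label{eq:divergent}
\rho^2+|\xi|^2-\big(|\xi|+\sqrt r\,\rho^2/S\big)^2 .
\end{equation}
As $n\to\infty$, we have $S\to\infty$ while $|\xi|$ stays bounded, so \eqref{eq:divergent} tends to $\rho^2$. Letting $k\to\infty$ gives $\mathscr D_r(\kappa)\ge\kappa_1^2$.

For the last claim, keep $k$ and $\rho$ fixed, and put $\rho_i^2=2^{-i}\rho^2$ for $i\ge1$. Choose integers $r_0<r_1<\cdots$ such that $\epsilon_r\le\rho_i^2/2$ for all $r>r_{i-1}$. Split $(\kappa_j)_{j>k}$ into consecutive finite blocks $\xi^{(i)}$. Make the $i$th block so long that \eqref{eq:divergent}, with $\xi^{(i)}$, $\rho_i$ and $r_i$ in place of $\xi$, $\rho$ and $r$, exceeds $\rho_i^2/2$.

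For each block, construct an operator $\cG_i$ as above. Use the same $e_0$ for all blocks, and disjoint families of the other vectors $e_j$, $f_j$, $f_j'$. Let $\Pi_i$ be the corresponding output projection. By Lemma \ref{lem:lower}, we can choose the frequency of $\cG_i$ so large that
\[
\sup_a\|\cG_i(a)\|_\cY\le2^{-i},\qquad\inf_{\cN\in\mathfrak N_{r_i}}\E\|\Pi_i(D\cG_i-D\cN)\|^2\ge\rho_i^2/2 .
\]

The $\cG_i$ have mutually orthogonal ranges, and $\sum_i\|D\cG_i\|^2\le|\kappa|^2+\rho^2$. Hence $\cG=\sum_i\cG_i$ converges in $\cW$. For the Jacobian $A$ of a partial sum, $AA^*$ again has a matrix $\diag(\kappa_{k+1}^2,\kappa_{k+2}^2,\dots)+ww^{\mathsf T}$ with $|w|\le\rho$. The partial sums therefore lie in $\mathfrak G(\kappa)$, and so does their limit $\cG$. Finally, $\Pi_iD\cG=D\cG_i$. For $r_{i-1}<r\le r_i$, it follows that
\[
\mathscr D_r(\cG)\ge\mathscr D_{r_i}(\cG)\ge\rho_i^2/2\ge\epsilon_r .\qedhere
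\]
\end{proof}

\end{document}
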